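# Sparse factorised preconditioners for log-concave posteriors, and MCMC at almost linear cost per effective sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Markov random fields are cheap to simulate because their precision matrices have sparse factors. A non-Gaussian likelihood generally makes the inverse covariance dense. We show that when the likelihood is log-concave, a sparse factor survives up to subpolynomial losses. Take a lattice Matérn prior on $n$ sites, of any smoothness and in any dimension, and arbitrary log-concave site likelihoods, including hard constraints. The posterior covariance is then within a spectral factor $n^{o(1)}$ of $\Phi\Phi^T$, where $\Phi$ has $n^{1+o(1)}$ non-zero entries. Preconditioning with such a factor gives a Markov chain with spectral gap at least $1/24$ and cost $n^{1+o(1)}$ per transition. These bounds do not depend on the likelihood or the data. For any log-concave Markov field with $m$ terms and treewidth $w$, the cost is $m^{1+o(1)}w$. The preconditioner is computed once, in polynomial time. We do not make this set-up almost linear.

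**Keywords:** Gaussian Markov random field; Log-concave distribution; Additive Schwarz preconditioner; Billiard dynamics; Spectral gap; Log-Gaussian Cox process.

## 1 Introduction

The cost of Bayesian inference for a large spatial field is the cost of one Markov chain Monte Carlo (MCMC) transition multiplied by the number of transitions per effective sample. Simpson et al. (2013) studied the first factor. They showed that a factorised preconditioner lets a Krylov method generate curvature-aware Gaussian proposals in $\mathcal O(n\log n)$ operations. They closed by asking for nearly optimal preconditioners that can be factorised, and for second-order samplers whose mixing does not deteriorate with dimension. In this paper we construct both, for every log-concave site likelihood.

When the target is Gaussian, much is known. Nested dissection gives exact factors (Lipton et al., 1979). There are nearly linear methods for diagonally dominant precisions (Cheng et al., 2015) and for elliptic priors (Schäfer et al., 2021), and multigrid Monte Carlo avoids critical slowing down (Goodman and Sokal, 1989; Kazashi et al., 2024).

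For non-Gaussian targets, each guarantee known to us gives something up. Function-space samplers have a mesh-independent gap for a fixed likelihood, but the gap depends on the data (Hairer et al., 2014). Bounds for Gibbs, composite and accelerated samplers are polynomial in a condition number (Ascolani et al., 2024; Liu and Chewi, 2026; Chen et al., 2026). For a Matérn field, that number grows as a power of $n$. Methods that need no condition number have bounds of at least order $n^2$ operations per draw, even after preprocessing (Lovász and Vempala, 2006; Gu et al., 2026). Nonlinear transport maps inherit sparsity from the Markov structure (Spantini et al., 2018), but that fact alone does not bound the cost of evaluating them.

We show that a *linear* preconditioner suffices, and that it can always be taken sparse. Two facts are responsible. First, observing $k$ linear statistics of a log-concave vector reduces its variance by more than a constant factor in at most $2k$ directions. Second, smooth cut-off functions act boundedly on the posterior covariance whenever they act boundedly on the prior. Together they imply that a multilevel Schwarz method needs very few coarse vectors.

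The resulting cost per effective sample is optimal up to $n^{o(1)}$, since a draw has $n$ coordinates. As with a Cholesky factorisation, it follows a more expensive computation that is done once. Our bound on that computation is only polynomial, so we do not obtain the *first* draw in almost linear time.

Sections 2 and 3 describe the models and a running example. Section 4 gives a sampler whose cost is governed by the sparsity of its preconditioner. Section 5 contains the main results, which show that sparse preconditioners exist, and Section 6 shows how to compute them. Section 7 accounts for the approximations and Section 8 concludes. The proofs are in the appendices.

## 2 Structured log-concave random vectors

All of our targets are proper densities on $\mathbb R^n$ of the form

$$\pi(x)\propto\exp\Big(-\sum_{i=1}^m V_i(a_i^Tx)\Big).\tag{1}$$

Here $a_i\neq0$, and each $V_i:\mathbb R\to(-\infty,\infty]$ is convex and lower semicontinuous. No smoothness is assumed, and infinite values impose constraints. We consider two kinds of structure.

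The first is a latent Gaussian model on the torus $\mathbb Z_N^d$, where $N\ge4$ is a power of two and $n=N^d$:

$$\pi(x)\propto\exp\Big(-\tfrac12x^TQx-\sum_{i}V_i(x_i)\Big).\tag{2}$$

With $L$ the nearest-neighbour Laplacian, we assume that

$$q(L+\lambda I)^\alpha\preceq Q\preceq\kappa\,q(L+\lambda I)^\alpha\tag{3}$$

for some $q>0$, $\lambda\ge0$, $\alpha>0$ and $\kappa\ge1$. The case $\kappa=1$ is the lattice Matérn field of smoothness $\nu=\alpha-d/2$ (Lindgren et al., 2011). Intrinsic fields have $\lambda=0$, and $\kappa>1$ allows non-stationary coefficients. Writing $Q=B^TB$ puts (2) in the form (1), with one quadratic term for each row of $B$.

The second structure is purely combinatorial. Join two variables if they occur in a common term of (1), and suppose that we are given a tree decomposition of this graph of width $w$.

We work in real arithmetic. An elementary function, a scalar uniform or normal draw, and an evaluation of one $V_i$ each count as one operation. For $0<\epsilon<1/2$, an **$\epsilon$-sampler of cost $\mathcal C$** consists of the following.

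1. A Markov kernel with spectral gap at least $1/24$, reversible for a law $\hat\pi$ within total variation distance $\epsilon$ of $\pi$.
2. A routine that, started from $\hat\pi$, reproduces one transition except with probability $\epsilon$, using $\mathcal C$ operations in expectation.

Under such a kernel, the average of any $f$ over $M$ stationary steps has variance at most $48\operatorname{Var}_{\hat\pi}(f)/M$. Thus $\mathcal C$ is the cost of an effective sample, for all functions $f$ at once.

We write $\|v\|_G^2=v^TGv$, and $\operatorname{nnz}$ for the number of non-zero entries. The letters $c$ and $C$ denote constants. In statements about (2) they may depend on $d$, $\alpha$ and $\kappa$, and on nothing else.

## 3 Motivating example: Log-Gaussian Cox processes with arbitrary data

A discretised log-Gaussian Cox process has $V_i(s)=E_ie^s-y_is$, where $y_i$ is the count and $E_i\geq 0$ the exposure in cell $i$. Simpson et al. (2013) precondition this model with the prior. Their bound concerns the cost of one proposal, and its constant grows with the total intensity.

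Informative data call for a different preconditioner. Suppose that a smooth field is surveyed intensively along a curved transect. Its values on the curve are almost fixed, while its slope across the curve remains free. The directions of large posterior variance then follow the curve at every scale.

The Hessian at the mode detects this in some models. It cannot do so when the survey reports only whether the field exceeds a threshold, because the likelihood is then flat wherever it is positive. The posterior covariance has neither defect, so it is the matrix that we shall factorise.

## 4 A billiard method for sampling from log-concave random vectors

Add a variable $t_i=V_i(a_i^Tx)+e_i$ for each term, where the $e_i$ are independent standard exponentials. The *lifted* vector $z=(x,t)$ has dimension $D=n+m$ and log-concave law

$$\mu(dz)\propto e^{-\sum_it_i}\prod_i\mathbf 1\{A_iz\in K_i\}\,dz.$$

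Here $A_iz=(a_i^Tx,t_i)$, and $K_i\subset\mathbb R^2$ is the epigraph of $V_i$. Hamiltonian dynamics for $\mu$ consist of parabolic flights and reflections. In Algorithm 1, each $V_i$ is first replaced by a very fine linear interpolant, which is evaluated on demand.

> **Algorithm 1.** *Input:* the state $x$, a matrix $\Phi$ with $D$ rows, and a time $T$.
>
> 1. Draw $t$ given $x$. Draw $\omega\sim N(0,I)$, and draw $\tau$ uniformly from $[0,T]$.
> 2. For time $\tau$, follow $\dot z=\Phi\omega$ and $\dot\omega=-\Phi^T\nabla_z\sum_it_i$.
> 3. On hitting a facet with normal $\mathsf n$, reflect $\omega$ in the hyperplane orthogonal to $\Phi^T\mathsf n$.
> 4. Return the $x$ component.

**Theorem 1.** *Suppose that $\gamma^{-1}\operatorname{Cov}(z)\preceq\Phi\Phi^T\preceq\gamma\operatorname{Cov}(z)$. Suppose also that we have a point $\hat x$ with $\|\hat x-\mathbb Ex\|_{\operatorname{Cov}(x)^{-1}}\le1$. Put*

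$$s=\operatorname{nnz}(\Phi)+\sum_i\big(\operatorname{nnz}(a_i)+\operatorname{nnz}(A_i\Phi)\big).$$

*With $T=C\sqrt{\gamma\log D}$, Algorithm 1 gives an $\epsilon$-sampler of cost $\mathcal O\big(s\gamma^{3/2}\log^3(D\gamma/\epsilon)\big)$.*

Reflective Hamiltonian samplers were developed by Pakman and Paninski (2014), and local updating by Peters and de With (2012) and Bouchard-Côté et al. (2018). Our proof of the gap adapts the arguments of Cao et al. (2023) and Eberle and Lörler (2024). The cost is small because each term sees only a two-dimensional marginal, and so needs attention only a few times per transition.

### 4.1 Running example: The two obvious preconditioners

A square root of $\operatorname{Cov}(z)$ has $\gamma=1$, but it is generally dense and so $s$ is of order $n^2$. A factor of the prior can be sparse, but $\gamma$ then grows without bound as the data become more precise. We need $\gamma$ and $s/n$ to be small together.

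## 5 Making the sampler scale: Sparse preconditioners always exist

For a Gaussian vector, conditioning on $k$ linear statistics changes the covariance by a matrix of rank at most $k$. This fails for log-concave vectors, because the conditional mean is nonlinear. It does hold up to a constant factor.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $(z,y)$ be jointly log-concave, with $y\in\mathbb R^k$. Let $F$ be a subspace such that*

$$\operatorname{Var}(b^Tz)>C_0\,\mathbb E\operatorname{Var}(b^Tz\mid y)\quad\text{for all non-zero }b\in F.$$

*Then $\dim F\le2k$.*

To obtain sparsity we must also localise these exceptional directions. A function $\chi$ on the sites acts on vectors by multiplication. Call a family $(\chi_a)$ with $\sum_a\chi_a^2\le1$ **$\theta$-stable** for a positive semidefinite matrix $G$ if, for all $v$ and $(v_a)$,

$$\sum_a\|\chi_av\|_G^2\le\theta\|v\|_G^2,\qquad\Big\|\sum_a\chi_av_a\Big\|_G^2\le\theta\sum_a\|v_a\|_G^2.\tag{4}$$

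**Lemma 2.** *Let $z=(x_i,t_i)_{i\leq n}$ have a density proportional to $\exp\big(-\frac12x^TGx-\sum_i\Psi_i(x_i,t_i)\big)$, with $G\succ0$ and each $\Psi_i$ convex. Let $\theta\ge1$. A family that is $\theta$-stable for $G$ is $\theta$-stable for $\operatorname{Cov}(z)$, where it acts on both coordinates at each site.*

Thus no log-concave site likelihood, however stiff, can spoil a partition of unity that is stable for the prior. The proof uses the covariance representation of Helffer and Sjöstrand (1994).

We now describe the preconditioner. Let $y_1,\dots,y_{J-1}$ be auxiliary observations of $z$ at successively coarser resolutions, and put

$$\Sigma_0=0,\qquad\Sigma_j=\mathbb E\operatorname{Cov}(z\mid y_j),\qquad\Sigma_J=\operatorname{Cov}(z).\tag{5}$$

Each level has a collection of windows $W$, with cut-off functions $\chi_W$.

> **Algorithm 2.** *Input:* the matrices (5) and a constant $\vartheta$.
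>
> For each level $j=1,\dots,J$ and each window $W$ at that level:
>
> 1. Diagonalise simultaneously, with linearly independent $f_k$:
> $$X_W=\chi_W\Sigma_j\chi_W=\sum_k\xi_kf_kf_k^T,\qquad Y_W=\chi_W\Sigma_{j-1}\chi_W=\sum_k\eta_kf_kf_k^T.$$
> 2. Let $\Phi_W$ have the columns $\sqrt{\xi_k}\,f_k$ for which $\xi_k>\vartheta\eta_k$.
>
> Return the matrix $\Phi$ formed from all of these columns.

The columns of $\Phi_W$ are supported in $W$, and

$$\Phi_W\Phi_W^T\preceq X_W\preceq\vartheta Y_W+\Phi_W\Phi_W^T.\tag{6}$$

Their number is the dimension of a subspace $F_W$ on which $b^TX_Wb>\vartheta\,b^TY_Wb$ for $b\ne0$.

Choosing coarse vectors by local generalised eigenproblems is familiar in domain decomposition (Efendiev et al., 2012; Spillane et al., 2014). The new point is that Lemmas 1 and 2 bound how many are chosen, whatever the likelihood.

### 5.1 Running example: Matérn priors

Here $y_j$ consists of noisy block averages, and the windows are overlapping cubes.

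**Theorem 2.** *Let $\pi$ be any posterior (2) whose prior satisfies (3), and let $\gamma=\exp(C\sqrt{\log n})$.*

*(a) There is a matrix $\Phi$ with $\operatorname{nnz}(\Phi)\le\gamma n$ such that*

$$\gamma^{-1}\operatorname{Cov}_\pi(x)\preceq\Phi\Phi^T\preceq\gamma\operatorname{Cov}_\pi(x).$$

*(b) If $Q=B^TB$, where $B$ has at most $\Delta$ non-zero entries per column, then $\pi$ has an $\epsilon$-sampler of cost $\gamma\Delta n\log^3(\Delta n/\epsilon)$.*

*(c) If $Q=q(L+\lambda I)^\alpha$ with $\lambda>0$ and any real $\alpha>0$, then $\pi$ has an $\epsilon$-sampler of cost $\gamma n\big(\log(n/\epsilon)+|\log\lambda|\big)^{d+5}$.*

For a lattice Matérn field with integer $\alpha$, part (b) applies with $\Delta=\mathcal O(1)$. This includes the second-order random walk. The cost is then independent of the counts, the exposures, and the range and variance of the prior. The same holds for logistic, probit, quantile and interval-censored observations.

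### 5.2 Preconditioning general Markov fields

For a general graph, $y_j$ consists of the separators in a nested dissection. No Gaussian component is needed.

**Theorem 3.** *Let $\pi$ be any density (1), given with a tree decomposition of width $w$, and let $\gamma=\exp(C\sqrt{\log 2m})$. There is a matrix $\Phi$ with at most $\gamma(w+1)$ non-zero entries per row such that $\gamma^{-1}\operatorname{Cov}_\pi(x)\preceq\Phi\Phi^T\preceq\gamma\operatorname{Cov}_\pi(x)$. Moreover, $\pi$ has an $\epsilon$-sampler of cost $\gamma m(w+1)\log^3(m/\epsilon)$.*

For state space models of the form (1), with a bounded number of variables and terms per time step, the cost is almost linear. On a two-dimensional lattice with $\mathcal O(n)$ terms of bounded range, it is $n^{3/2+o(1)}$. This covers total variation priors, and monotonicity or convexity constraints. Any Gaussian Markov random field prior can be included by taking the columns of its Cholesky factor among the $a_i$.

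### 5.3 Connection with non-centred parameterisations

Simpson et al. (2013) pointed out that a factorised preconditioner is a non-centred parameterisation. Usually one chooses between whitening the prior, which suits weak data, and leaving the field alone, which suits strong data.

Writing $x=\hat x+\Phi u$ makes this choice separately at each location and scale. Theorem 2 says that a sparse, overcomplete linear parameterisation always comes within $n^{o(1)}$ of whitening the posterior.

## 6 Computing the preconditioner

Algorithm 2 needs only second moments, and only to within a constant factor. If $z$ and $z'$ are conditionally independent draws given $y_j$, then $z-z'$ has covariance $2\Sigma_j$. A pilot simulation therefore suffices.

**Proposition 1.** *In Theorems 2 and 3, the point $\hat x$ and the matrix $\Phi$ can be computed with failure probability at most $\epsilon$. The computation uses $D^{\mathcal O(1)}\log^2(1/\epsilon)$ operations and draws from explicitly given log-concave densities, where $D$ is the lifted dimension.*

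Each draw takes polynomial time under the usual input conventions for log-concave sampling (Lovász and Vempala, 2006). The same applies to the starting point of the chain. Hence, for a Matérn model, $M$ effective samples cost $\operatorname{poly}(n)+Mn^{1+o(1)}$, up to logarithmic factors.

## 7 How much exactness is lost?

The sampler involves three approximations. The $V_i$ are interpolated, a fractional power of $L+\lambda I$ is replaced by a product of sparse matrices, and the routine that finds collisions can fail. Each affects the cost only through $\log(1/\epsilon)$.

Suppose that the chain starts within total variation $\epsilon$ of $\pi$. Except with probability $\mathcal O(M\epsilon)$, a run of $M$ steps then coincides with a stationary run of an exactly reversible chain. We may take $\epsilon$ to be any inverse power of $Mn$ without changing the exponent in the cost.

Successive draws are correlated, although the spectral gap controls the effect of this on every average. The hyperparameters are held fixed, and rounding error is not analysed. We have not optimised the constants, and we make no claim about performance at moderate $n$.

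## 8 Conclusion

Up to subpolynomial factors, a log-concave posterior has a covariance factor as sparse as those known for the corresponding Gaussian model. For Matérn priors, this gives MCMC at essentially optimal cost per effective sample, for every smoothness, dimension and log-concave site likelihood.

Two questions remain. The more important is whether the preconditioner and a first draw can also be found in almost linear time. The other is whether the factor $\exp(C\sqrt{\log n})$ can be made polylogarithmic. It arises because a constant is lost at every level, which forces the levels to be widely spaced.

## Appendices

We use the following published results.

- **(F1)** A log-concave law on $\mathbb R^D$, $D\ge2$, with covariance $\Gamma$ satisfies $\operatorname{Var}f\le C\log D\,\|\Gamma\|\,\mathbb E|\nabla f|^2$ (Klartag, 2023).
- **(F2)** A log-concave density on $\mathbb R^k$ with identity covariance is bounded by $c_0^k$, for an absolute constant $c_0\geq1$ (Klartag and Lehec, 2025).
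- **(F3)** A log-concave density on $\mathbb R^k$, evaluated at its mean, is at least $e^{-k}$ times its supremum (Fradelizi, 1997).
- **(F4)** For a probability density $e^{-U}$ with $U$ smooth and convex, the functions $\Delta g-\nabla U\cdot\nabla g$ with $g\in C_c^\infty$ are dense in the mean-zero subspace of $L^2$ (Cordero-Erausquin et al., 2004).

We also use some standard properties of log-concave laws. Their marginals are log-concave. Their linear functionals have bounded kurtosis. Almost everywhere convergence of their densities implies convergence of their moments. Finally, the support contains the covariance ellipsoid centred at the mean, because a non-negative log-concave variable has standard deviation at most its mean.

### A Proof of Theorem 1

Put $S=\Phi\Phi^T$, $S_i=A_iSA_i^T$ and $z_i=A_iz$. Measure lengths in the $i$th plane by $|S_i^{-1/2}\,\cdot\,|$, and let $r_i$ be the distance from $z_i$ to $\partial K_i$. Bars denote means.

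**Boundary layers.** By log-concavity and (F3), contracting a point of $\mathbb R^k$ towards the mean by the factor $1-\beta$ multiplies a log-concave density by at least $e^{-k\beta}$. Let $K_i^\beta=\bar z_i+(1-\beta)(K_i-\bar z_i)$. Applying this to the marginal of $z_i$ gives

$$\mathbb P(z_i\notin K_i^\beta)\le1-(1-\beta)^2e^{-2\beta}\le4\beta.\tag{7}$$

The set $K_i$ contains the disc of radius $\gamma^{-1/2}$ about $\bar z_i$. Hence $r_i\ge\beta\gamma^{-1/2}$ on $K_i^\beta$, and

$$\mathbb P(r_i<r)\le4\sqrt\gamma\,r.\tag{8}$$

**Interpolation.** Let $\delta=c\epsilon/(D\gamma)$ and $\sigma_i^2=(S_i)_{11}$. Interpolate $V_i$ linearly at those points $a_i^T\hat x+k\delta\sigma_i$, with $|k|\le\delta^{-2}+1$, where it is finite. Set the interpolant to $+\infty$ outside their range, and call its epigraph $\hat K_i\subset K_i$.

If $r_i\ge\delta$, the segment with endpoints $z_i\pm\delta S_i(1,0)^T/\sigma_i$ lies in $K_i$. It extends one grid step to each side of $z_i$. Therefore $z_i\in\hat K_i$, provided also that $|a_i^T(x-\hat x)|\le\sigma_i/\delta$.

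By (8) and Chebyshev's inequality, the polyhedron $K=\{z:z_i\in\hat K_i\text{ for all }i\}$ has

$$\mu(K)\ge1-m(4\sqrt\gamma\delta+2\gamma\delta^2)\ge1-6c\epsilon.$$

For small $c$, bounded kurtosis implies that conditioning on $K$ changes the covariance by at most a factor of two. From now on we replace $\mu$, $K_i$ and $\gamma$ by $\mu(\cdot\mid K)$, $\hat K_i$ and $2\gamma$. Then (7) and (8) hold for the new objects. The law $\hat\pi$ is the $x$-marginal of the new $\mu$.

**Collisions.** Use coordinates in which $S=I$, and let $\rho$ be the density of $\mu$. The velocity $v=\Phi\omega$ is standard normal, and $(z,v)$ is an ordinary billiard under a constant force. In equilibrium, it hits a set $\mathcal A\subset\partial K$ at rate $(2\pi)^{-1/2}\int_{\mathcal A}\rho$. At a collision, the normal velocity is Rayleigh and the remaining components are standard normal.

Let $\mathcal A'$ be the set swept out by contracting $\mathcal A$ towards $\bar z$ by factors between $1-\delta$ and $1$. Every facet hyperplane is at distance at least $\gamma^{-1/2}$ from $\bar z$. Since $\delta\le1/D$,

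$$\mu(\mathcal A')\ge\gamma^{-1/2}\delta(1-\delta)^{D-1}e^{-D\delta}\int_{\mathcal A}\rho\ \ge\ c\gamma^{-1/2}\delta\int_{\mathcal A}\rho.$$

Take $\mathcal A=\partial K\cap\{r_i<2\delta\}$. On $\mathcal A'$ we have $z_i\notin K_i^{3\delta\sqrt\gamma}$, so (7) gives $\mu(\mathcal A')\le12\delta\sqrt\gamma$. Consequently,

$$\text{the rate of all collisions that occur while }r_i<2\delta\text{ is at most }C\gamma.\tag{9}$$

In particular, the total collision rate is at most $Cm\gamma$. As usual for a billiard with finite boundary flux, almost every trajectory has finitely many collisions in finite time, each transversal and interior to a facet (Cornfeld et al., 1982, Chapter 6). The flow preserves $\mu\otimes N(0,I)$ and is reversed by $v\mapsto-v$. Hence the kernel is reversible.

**Spectral gap.** First consider Hamiltonian flow $(z_\tau,v_\tau)$ in equilibrium for a smooth convex potential $U$ with Poincaré constant $P$. For $f$ with mean zero and variance one, the Dirichlet form is

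$$\mathcal E(f)=\frac1{2T}\int_0^T\mathbb E\big(f(z_\tau)-f(z_0)\big)^2d\tau.$$

For $g\in C_c^\infty$, put $h=-\Delta g+\nabla U\cdot\nabla g$ and $F=v\cdot\nabla g$. Along the flow,

$$\dot F=v^T\nabla^2g\,v-\nabla U\cdot\nabla g,$$

which has conditional mean $-h$ given $z$. Bochner's identity and convexity give $\mathbb E\|\nabla^2g\|_F^2\le\|h\|_2^2$. Therefore

$$\|\dot F\|_2^2=\|h\|_2^2+2\,\mathbb E\|\nabla^2g\|_F^2\le3\|h\|_2^2.$$

Also $\|F\|_2^2=\mathbb E[gh]\le\sqrt P\,\|F\|_2\|h\|_2$. By stationarity,

$$
\begin{aligned}
\mathbb E[fh]&=-\frac1T\int_0^T\mathbb E\big[(f(z_\tau)-f(z_0))\dot F_\tau\big]d\tau-\frac1T\,\mathbb E\big[f(z_0)(F_T-F_0)\big]\\
&\le\Big(\sqrt{6\mathcal E(f)}+2\sqrt P/T\Big)\|h\|_2 .
\end{aligned}
$$

Letting $h\to f$ by (F4) shows that $\mathcal E(f)\ge1/24$ whenever $T\ge4\sqrt P$.

To pass to the billiard, write $K=\{\mathsf n_k^Tz\le c_k\}$ without redundant constraints, and take

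$$U_\eta=\sum_it_i+\eta^{-1}\sum_k\psi(\mathsf n_k^Tz-c_k).$$

Here $\psi$ is smooth, convex and superlinear, and it vanishes exactly on $(-\infty,0]$. As $\eta\to0$, the laws converge to $\mu$ in total variation and in covariance. By (F1), the choice $T=C\sqrt{\gamma\log D}$ is admissible for all small $\eta$.

Near a transversal collision only one term of the sum is active, and the normal motion is one-dimensional and conservative. It reverses the normal velocity in a time that tends to zero. So almost every trajectory converges to its billiard counterpart. The inequality $\mathcal E(f)\ge\operatorname{Var}(f)/24$ therefore passes to the limit for bounded continuous $f$, and then to all of $L^2$. Restricting it to functions of $x$ gives the gap of Algorithm 1.

**Cost.** Write $z_\tau=z_0+\Phi u_\tau$, and store each coordinate of $u_\tau$ as a quadratic polynomial in $\tau$. Let $s_i=\operatorname{nnz}(A_i\Phi)$. Evaluating $z_i$, or reflecting at a facet of $K_i$, costs $\mathcal O(s_i)$.

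The speed of $z_i$ is the length of a two-dimensional orthogonal projection of $\omega$. It is convex in time between collisions, so its maximum occurs at a collision or at an end of $[0,T]$. By (9) and a union bound, all speeds stay below $b=C\sqrt{\log(D\gamma/\epsilon)}$ except with probability $\epsilon/2$. The following schedule finds every collision on this event.

When term $i$ is inspected, find the largest $r\in\{\delta,2\delta,4\delta,\dots\}$, with $r\le1$, for which the four points $z_i+rS_i^{1/2}(\pm1,0)^T$ and $z_i+rS_i^{1/2}(0,\pm1)^T$ lie in $K_i$.

- If such an $r$ exists, then $r_i\ge r/\sqrt2$ and $r\ge\min(r_i,1)/2$. Inspect the term again after time $r/(2b)$. It cannot collide before then.
- Otherwise $r_i<\delta$. Call the term *active* for time $\delta/(2b)$, and then inspect it again. During this period $r_i<2\delta$, and $a_i^Tx$ moves by at most half a grid step, so only $\mathcal O(1)$ facets are within reach. Find the next hitting time by solving quadratic equations, and recompute it after every collision of any term.

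Inspections and hitting times are kept in a priority queue.

Each waiting period has length at least $\max\{\delta,\min(r_i,1)\}/(5b)$, with $r_i$ evaluated at any time in the period. By (8) and stationarity, the expected number of inspections of term $i$ is therefore at most

$$1+5bT\big(1+4\sqrt\gamma\log(1/\delta)\big).$$

By (9), the expected number of recomputations for term $i$ is at most $CT\gamma$. Each inspection or recomputation costs $\mathcal O(s_i+\log(1/\delta))$. Summing over $i$, and adding $\mathcal O(s)$ for the input and output, gives the stated bound on the good event.

Finally, abort if the work exceeds $2/\epsilon$ times this bound. By Markov's inequality this adds at most $\epsilon/2$ to the failure probability. It also limits the contribution of the bad event to the expected cost. ∎

### B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** After discarding redundant coordinates, we may assume that $\operatorname{Cov}(y)=I$. The vectors $b\in F$ with $\operatorname{Cov}(b^Tz,y)=0$ form a subspace of dimension $r\ge\dim F-k$. If $r=0$ we are done.

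Otherwise, choose a basis of this subspace for which $\xi=(b_1^Tz,\dots,b_r^Tz)$ has identity covariance. Then $(\xi,y)$ is log-concave with identity covariance, and $\mathbb E\operatorname{Cov}(\xi\mid y)\preceq C_0^{-1}I$.

Let $h$ denote differential entropy. We bound $h(\xi,y)$ below using (F2). We bound it above using the maximality of Gaussian entropy and the concavity of $\log\det$:

$$-(r+k)\log c_0\le h(y)+h(\xi\mid y)\le\frac k2\log(2\pi e)+\frac r2\log\frac{2\pi e}{C_0}.$$

With $C_0=(2\pi ec_0^2)^2$, this reads $2r\le r+k$. Hence $\dim F\le r+k\le2k$. ∎

**Proof of Lemma 2.** By convolving each $e^{-\Psi_i}$ with a narrow Gaussian and passing to the limit, we may assume that the potential $U$ of $z$ is smooth. Write $\Gamma=\operatorname{Cov}(z)$ and $\bar G=G\oplus I$, and let $(e_k)$ be a $\bar G$-orthonormal basis. For a smooth, compactly supported vector field $u$, define

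$$\operatorname{div}_Uu=\operatorname{div}u-\nabla U\cdot u,\qquad\mathcal H(u)=\mathbb E\Big[\sum_k\|\partial_{e_k}u\|_{\bar G}^2+u^T\nabla^2U\,u\Big].$$

Integration by parts gives

$$\mathbb E(\operatorname{div}_Uu)^2=\mathbb E\big[\operatorname{tr}\big((\nabla u)^2\big)+u^T\nabla^2U\,u\big]\le\mathcal H(u),$$

with equality when $u=\bar G^{-1}\nabla g$. It also gives $\mathbb E[(z-\bar z)\operatorname{div}_Uu]=-\mathbb Eu$. Projecting $\operatorname{div}_Uu$ onto the linear functions therefore yields

$$\|\mathbb Eu\|_{\Gamma^{-1}}^2\le\mathcal H(u).\tag{10}$$

Conversely, fix a vector $v$. By (F4), applied in $\bar G$-orthonormal coordinates, there are fields $u^{(l)}=\bar G^{-1}\nabla g_l$ with $\operatorname{div}_Uu^{(l)}\to-v^T\Gamma^{-1}(z-\bar z)$ in $L^2$. For these fields,

$$\mathbb Eu^{(l)}\to v,\qquad\mathcal H(u^{(l)})\to\|v\|_{\Gamma^{-1}}^2.\tag{11}$$

The family $(\chi_a)$ is $1$-stable for every positive semidefinite matrix that is block diagonal over the sites. It is therefore $\theta$-stable for $\bar G$, and for $\nabla^2U(z)$ at every $z$. Multiplication by $\chi_a$ commutes with $\partial_{e_k}$. So both inequalities in (4) hold with $\mathcal H$ in place of $\|\cdot\|_G^2$.

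By (10) and (11),

$$\sum_a\|\chi_av\|_{\Gamma^{-1}}^2\le\liminf_l\sum_a\mathcal H(\chi_au^{(l)})\le\theta\|v\|_{\Gamma^{-1}}^2.$$

The second inequality follows in the same way, using one approximating sequence for each $v_a$. Thus the family is $\theta$-stable for $\Gamma^{-1}$. The two maps in (4) are transposes of each other, so by duality the family is $\theta$-stable for $\Gamma$. ∎

### C Proof of Theorem 2

Rescale so that $q=1$, and translate so that $\hat x=0$. The resulting linear terms are absorbed into the $V_i$. Let $z=(x,t)\in\mathbb R^{2n}$ lift only the likelihood terms. We first prove (a) for $z$. Deleting the $t$ rows then gives the statement for $x$.

**Auxiliary observations.** For a power of two $\ell$, let $\Pi_\ell$ be the orthogonal projection onto functions that are constant on dyadic cubes of side $\ell$. Observe the $n/\ell^d$ orthonormal coordinates of $\Pi_\ell x$, with independent Gaussian errors of variance $\ell^{2\alpha}$. The observations and $z$ are jointly log-concave. Given the observations, $z$ has the form in Lemma 2, with

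$$G_\ell=Q+\ell^{-2\alpha}\Pi_\ell.$$

We claim that $G_\ell$ is equivalent, up to constants, to $(L+\lambda I+\ell^{-2}I)^\alpha$. The upper bound is clear. For the lower bound it suffices to show that $I\preceq C(\Pi_\ell+(\ell^2L)^\alpha)$.

The Poincaré inequality on cubes gives $I-\Pi_\ell\preceq\ell^2L$. If $\alpha\le1$, operator monotonicity gives $I-\Pi_\ell\preceq(\ell^2L)^\alpha$. If $\alpha>1$, we use $\ell^2L\preceq\frac12I+C(\ell^2L)^\alpha$. This proves the claim.

**Stable cut-offs.** Let $p=\lceil\alpha\rceil$. Consider a family with $\sum_a\chi_a^2\le1$ and boundedly overlapping supports, whose differences of each order $r\le p$ are $\mathcal O(\ell^{-r})$. Take $\ell'\le\ell$ and put $\zeta^2=\lambda+\ell'^{-2}\ge\ell^{-2}$. With $\nabla^r$ denoting all $r$-fold forward differences,

$$v^T(L+\zeta^2I)^pv=\sum_{r=0}^p\binom pr\zeta^{2(p-r)}|\nabla^rv|^2.$$

The discrete Leibniz rule shows that the family is $\mathcal O(1)$-stable for $(L+\zeta^2I)^p$. It is $1$-stable for $I$. By Heinz interpolation, it is $\mathcal O(1)$-stable for $(L+\zeta^2I)^\alpha$. Hence it is $\theta$-stable for every $G_{\ell'}$ with $\ell'\le\ell$, where $\theta=\theta(d,\alpha,\kappa)\geq1$.

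**Levels and windows.** Let $R=2^{\lceil\sqrt{\log_2N}\rceil}$, and let $J$ be the least integer with $R^J>N/4$. For $0<j<J$, let $y_j$ be the observations above with $\ell=R^j$. Put $y_0=z$. Then $y_j$ has dimension at most $2nR^{-jd}$.

Fix a smooth $\phi$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\phi(\cdot-k)^2=1$. At level $j<J$, the windows are indexed by the points $k$ of the coarse torus, and

$$\chi_W(i)=\phi(i/R^j-k).$$

Define $\tilde\chi_W$ in the same way from a smooth function with values in $[0,1]$ that equals one on $[-1,1]^d$ and is supported in $(-2,2)^d$. Colour the windows by $k$ modulo $4$. Within each of the $4^d$ colours, the $\tilde\chi_W$ have disjoint supports. At level $J$ there is one window, with $\chi_W=\tilde\chi_W=1$.

Apply Lemma 2 conditionally on the observations, and then average. At level $j$, the family $(\chi_W)$ and each colour class of $(\tilde\chi_W)$ are $\theta$-stable for both $\Sigma_j$ and $\Sigma_{j-1}$. Run Algorithm 2 with $\vartheta=\theta^2C_0$.

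**Spectral bounds.** Let $\Phi_j$ collect the columns from level $j$. Since $b=\sum_W\chi_W(\chi_Wb)$, (4) and (6) give

$$\Sigma_j\preceq\theta\sum_WX_W\preceq\theta\vartheta\sum_WY_W+\theta\Phi_j\Phi_j^T\preceq\theta^2\vartheta\,\Sigma_{j-1}+\theta\Phi_j\Phi_j^T.$$

In the other direction, $\Phi_j\Phi_j^T\preceq\sum_WX_W\preceq\theta\Sigma_j\preceq\theta\Sigma_J$. Therefore

$$\theta^{-1}(\theta^2\vartheta)^{-J}\,\Sigma_J\preceq\Phi\Phi^T\preceq\theta J\,\Sigma_J.$$

As $J=\mathcal O(\sqrt{\log n})$, this is the required equivalence.

**Sparsity.** Fix a level $j$ and a colour. Let $F$ consist of the sums $b=\sum_W\chi_Wb_W$ over windows of this colour, with $b_W\in F_W$. The supports are disjoint and $\chi_W$ is injective on $F_W$, so $\dim F=\sum_W\dim F_W$.

We have $\tilde\chi_Wb=\chi_Wb_W$. For $b\ne0$, stability of $(\tilde\chi_W)$ gives

$$\|b\|_{\Sigma_J}^2\ge\|b\|_{\Sigma_j}^2\ge\frac1\theta\sum_W\|\chi_Wb_W\|_{\Sigma_j}^2>\frac\vartheta\theta\sum_W\|\chi_Wb_W\|_{\Sigma_{j-1}}^2\ge\frac\vartheta{\theta^2}\|b\|_{\Sigma_{j-1}}^2.$$

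Since $\vartheta/\theta^2=C_0$, Lemma 1 applied to $(z,y_{j-1})$ gives $\dim F\le4nR^{-(j-1)d}$. Each column at level $j$ has at most $2(4R^j)^d$ non-zero entries. Summing over colours and levels gives

$$\operatorname{nnz}(\Phi)\le CJR^dn\le\gamma n.$$

This proves (a).

**Part (b).** Let $B_k$ be the non-zero rows of $B$, of which there are at most $\Delta n$. Lift the prior terms by $t_k'=\frac12(B_kx)^2+e_k'$.

The law of $Bx$ is $1$-strongly log-concave on the range of $B$, so it has Poincaré constant at most one. As $\hat x=0$, this gives $\mathbb E(B_kx)^2\le2$. It follows that for any vector $g$,

$$\operatorname{Var}(g^Tt')\le\sum_kg_k^2\,\mathbb E(B_kx)^2+|g|^2\le3|g|^2.$$

The independent exponentials give $\operatorname{Var}(b^Tz+g^Tt')\ge|g|^2$. Combining these bounds,

$$\tfrac19\big(\operatorname{Cov}(z)\oplus I\big)\preceq\operatorname{Cov}(z,t')\preceq6\big(\operatorname{Cov}(z)\oplus I\big).$$

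So Theorem 1 applies to $\Phi\oplus I$, with $9\gamma$ in place of $\gamma$. Each site occurs in at most $\Delta+1$ terms, so $s=\mathcal O(\Delta\operatorname{nnz}\Phi)$. This proves (b).

**Part (c).** Put $A=L+\lambda I$ and $\Lambda=\log(n/\epsilon)+|\log\lambda|$. We construct a matrix $B$ with $\mathcal O(\Lambda^{d+2})$ non-zero entries per column and

$$Q\preceq B^TB\preceq(1+c\epsilon/n)Q.$$

This suffices. Since $\mathbb E\,x^TQx\le n+1$, replacing $Q$ by $B^TB$ changes $\pi$ by at most $\frac12\mathbb E\,x^T(B^TB-Q)x\le c\epsilon$ in total variation. Part (b) then applies to the new posterior.

For the construction, use

$$A^\alpha=\frac1{\Gamma(2p-\alpha)}\int_0^\infty\tau^{-\alpha}F_\tau^2\,\frac{d\tau}\tau,\qquad F_\tau=(\tau A)^pe^{-\tau A/2}.$$

As a function of $\log\tau$, the integrand is analytic in a strip. So the trapezoidal rule with step $c/\Lambda$ on $|\log\tau|\le C\Lambda$ achieves the required relative accuracy. It has $\mathcal O(\Lambda^2)$ nodes, with positive weights of size at most $e^{\mathcal O(\Lambda)}$. It remains to factorise each $F_\tau^2$ with absolute error $e^{-C'\Lambda}$, for a sufficiently large $C'$.

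Let $h$ be the largest power of two not exceeding $\max\{1,\min(N,c\sqrt{\tau/\Lambda})\}$. Keep the rows of $F_\tau$ indexed by the sublattice of spacing $h$, and multiply them by $h^{d/2}$. The Gram matrix of these rows equals $F_\tau^2$ plus aliasing terms. These terms are absent if $h=1$. Otherwise, each involves a frequency of size at least $\pi/h$, where the symbol of $F_\tau$ is negligible.

Truncate each retained row at distance $C(\sqrt{\tau\Lambda}+\Lambda)$. Tail bounds for the continuous-time random walk show that this error is also negligible. Each site now lies in $\mathcal O(\Lambda^d)$ retained rows. Stacking the weighted rows from all nodes, and inflating them slightly so that $B^TB\succeq Q$, gives $B$. ∎

### D Proof of Theorem 3

The density is proper, so $m\ge n$ and $D\le2m$. The lifted law is Markov on the graph obtained by joining $t_i$ to the support of $a_i$. That graph has treewidth at most $w+1$.

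Every set of vertices can therefore be split by a separator of at most $w+2$ vertices into two non-adjacent parts, each of at most two thirds of its size. Recursing gives a binary tree with $H=\mathcal O(\log D)$ generations, whose separators partition the vertices.

Let $p=\lceil\sqrt H\rceil$ and $J=\lceil H/p\rceil$. The windows at level $j$ are the vertex sets of the subtrees rooted at depth $(J-j)p$, and $\chi_W$ is the indicator of $W$. Let $y_j$ consist of all the variables in separators at smaller depths.

By the Markov property, $\Sigma_j$ and $\Sigma_{j-1}$ are block diagonal over the windows at level $j$, and vanish outside them. Hence $\sum_WX_W=\Sigma_j$ and $\sum_WY_W=\Sigma_{j-1}$. With $\vartheta=C_0$, (6) gives

$$C_0^{-J}\,\Sigma_J\preceq\Phi\Phi^T\preceq J\,\Sigma_J.$$

Let $W$ be a window at level $j$. The law of $z_W$ given $y_{j-1}$ depends only on the separators of the ancestors of $W$ and on the first $p$ generations of separators inside $W$. These contain at most $k=(w+2)(H+2^p)$ variables. Applying Lemma 1 to $z_W$ and these variables shows that $\Phi_W$ has at most $2k$ columns.

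The variables of one lifted term form a clique, so they meet at most one window at each level. Thus each $A_i\Phi$, and each row of $\Phi$, involves at most

$$2kJ\le(w+1)e^{C\sqrt{\log D}}$$

columns. The first claim follows by deleting the $t$ rows, and the second follows from Theorem 1. ∎

### E Proof of Proposition 1

Suppose that Algorithm 2 is given estimates with $\frac12\Sigma_j\preceq\hat\Sigma_j\preceq2\Sigma_j$. If $\vartheta$ is multiplied by four, the subspaces $F_W$ still satisfy the original strict inequality for the true matrices. Also, (6) holds for the true matrices up to constant factors. So Appendices C and D go through with a larger $C$.

To obtain such estimates we need a fourth moment bound for $z-z'$. Fix $b$, and put $\xi=b^Tz$ and $\xi'=b^Tz'$. We may assume that $(\xi,y_j)$ has a density $\rho$, since otherwise $\xi=\xi'$.

Let $u=-\log\rho(\xi,y_j)+e$, with $e$ an independent standard exponential. Then $(\xi,y_j,u)$ is log-concave. Given $(y_j,u)$, the variable $\xi$ is uniform on an interval whose length $\ell$ is a concave function of $(y_j,u)$. By Prékopa's theorem, $\mathbb P(\ell\ge r)$ is log-concave in $r$. Hence $\mathbb E\ell^4\le C(\mathbb E\ell^2)^2$.

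Construct $\ell'$ from $\xi'$ in the same way. The two intervals are nested, so $|\xi-\xi'|\le\max(\ell,\ell')$. On the other hand,

$$\mathbb E(\xi-\xi')^2\ge2\,\mathbb E\operatorname{Var}(\xi\mid y_j,u)=\mathbb E\ell^2/6.$$

Therefore $\mathbb E(\xi-\xi')^4\le C\big(\mathbb E(\xi-\xi')^2\big)^2$.

After whitening on the range of $\Sigma_j$, the sample covariance of $M$ independent copies of $z-z'$ has mean squared Frobenius error at most $CD^2/M$. So $\mathcal O(D^2)$ pairs give a spectral approximation within a factor $1.1$, with probability $0.9$.

Repeat this $\mathcal O(\log(J/\epsilon))$ times, and select an estimate that is within a factor $1.3$ of more than half of the repetitions. This achieves a factor of two at every level, except with probability $\epsilon/2$. The point $\hat x$ is obtained in the same way from sample means, compared in the estimated norm. Algorithm 2 then solves polynomially many eigenproblems of order at most $D$. ∎

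## References

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv preprint.

Bouchard-Côté, A., Vollmer, S. J. and Doucet, A. (2018). The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *J. Amer. Statist. Assoc.* 113.

Cao, Y., Lu, J. and Wang, L. (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247.

Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026). Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.

Cheng, D., Cheng, Y., Liu, Y., Peng, R. and Teng, S.-H. (2015). Efficient sampling for Gaussian graphical models via spectral sparsification. *COLT*.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.

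Cornfeld, I. P., Fomin, S. V. and Sinai, Ya. G. (1982). *Ergodic Theory*. Springer.

Eberle, A. and Lörler, F. (2024). Non-reversible lifts of reversible diffusion processes and relaxation times. *Probab. Theory Related Fields*.

Efendiev, Y., Galvis, J., Lazarov, R. and Willems, J. (2012). Robust domain decomposition preconditioners for abstract symmetric positive definite bilinear forms. *ESAIM Math. Model. Numer. Anal.* 46.

Fradelizi, M. (1997). Sections of convex bodies through their centroid. *Arch. Math.* 69.

Goodman, J. and Sokal, A. D. (1989). Multigrid Monte Carlo method: conceptual foundations. *Phys. Rev. D* 40.

Gu, A., Shi, B., Tian, K. and Yang, H. (2026). Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.

Hairer, M., Stuart, A. M. and Vollmer, S. J. (2014). Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.* 24.

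Helffer, B. and Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* 74.

Kazashi, Y., Müller, E. H. and Scheichl, R. (2024). Multigrid Monte Carlo revisited: theory and Bayesian inference. arXiv preprint.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.

Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35.

Lindgren, F., Rue, H. and Lindström, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *J. R. Stat. Soc. B* 73.

Lipton, R. J., Rose, D. J. and Tarjan, R. E. (1979). Generalized nested dissection. *SIAM J. Numer. Anal.* 16.

Liu, L. and Chewi, S. (2026). A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461.

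Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*.

Pakman, A. and Paninski, L. (2014). Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. *J. Comput. Graph. Statist.* 23.

Peters, E. A. J. F. and de With, G. (2012). Rejection-free Monte Carlo sampling for general potentials. *Phys. Rev. E* 85.

Schäfer, F., Katzfuss, M. and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.* 43.

Simpson, D. P., Turner, I. W., Strickland, C. M. and Pettitt, A. N. (2013). Scalable iterative methods for sampling from massive Gaussian random vectors. arXiv:1312.1476.

Spantini, A., Bigoni, D. and Marzouk, Y. (2018). Inference via low-dimensional couplings. *J. Mach. Learn. Res.* 19.

Spillane, N., Dolean, V., Hauret, P., Nataf, F., Pechstein, C. and Scheichl, R. (2014). Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. *Numer. Math.* 126.
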